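\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb,bm,booktabs}
\usepackage[noadjust]{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\e}{\mathrm{e}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}

\begin{document}

\title{On the Limits of Power Control\\ in an $N$-class Aloha Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dester, Cardieri and Brito showed that fixed powers can stabilize a
high-mobility $N$-class Poisson Aloha network with Rayleigh link distances if
and only if $\sum_n \kappa_n a_n/(1-a_n)<1$, where $a_n$ is the arrival rate
and $\kappa_n$ the normalized density of class $n$. We study how far this
condition can be relaxed when the powers react to the interference. The network
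is noise-free and has a processing gain $G$, with the densities scaled so that
$\kappa_n$ does not depend on $G$. For distributed protocols with $K$ power
levels and finitely many cost-free rounds of quantized feedback, the factor
$a/(1-a)$ becomes $K((1-a)^{-1/K}-1)-a$ as $G\to\infty$. Boundary points
aside, the new condition is always necessary, and it is sufficient if
$(1-a_n)(1+a_n)^K\le1$ for all $n$. For arbitrary stationary centralized
schedulers, we find the exact region of outage exponents as the normalized
densities tend to zero. With one class and path loss exponent $\alpha$, the
least outage probability is
$\exp(-\min\{1/\kappa,(2/\alpha)\ln G\}+o(1/\kappa))$, whereas fixed powers
give $\kappa/(1+\kappa)$.
\end{abstract}

\section{Introduction}

Wireless networks are increasingly asked to connect many devices on a common
band and, at the same time, to deliver almost every packet at the first
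attempt. Random access suits the first demand, since it needs no coordination.
It suits the second one poorly, since an interferer may happen to be close to a
receiver. Spreading and power control are the classical remedies, and a
designer would like to know how much traffic they can add.

In this work, we study this question for a network in which $N$ classes of
mobile users share one channel and store their packets in queues. Stamatiou and
Haenggi \cite{stamatiou} found stability conditions for one and two classes of
Poisson distributed sources. Dester, Cardieri and Brito \cite{dester} observed
that Rayleigh distributed link distances make any number of classes tractable.
By \cite[Corollary~1]{dester}, some assignment of one fixed power to each class
makes the network stable if and only if
\begin{equation}\label{eq:dcb}
  \sum_{n=1}^N \phi_n\lambda_n\,\frac{a_n}{1-a_n}<1 .
\end{equation}
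Here $\lambda_n$ is the density of class $n$, $a_n$ is its arrival rate, and
$\phi_n$ depends on its mean link distance and its signal-to-interference ratio
(SIR) threshold. Thus, a class that must succeed in all but a fraction
$\epsilon$ of the slots takes a share of the channel proportional to
$1/\epsilon$.

More responsive schemes have been considered by several authors. If a source
reacts only to its own channel, as in threshold scheduling and fractional power
control \cite{weber,jindal}, the powers remain independent marks of a Poisson
process. Access rules based on the surrounding receivers are analyzed in
\cite{liu,bbs}. If a source reacts to the interference at its destination, as
in the Foschini--Miljanic algorithm \cite{foschini} and its variants with a
power cap \cite{grandhi} or temporary removal \cite{berggren}, the decisions of
all the sources become coupled. The work closest to our distributed setting is
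that of Che, Zhang, Gong and Duan \cite{che}. They study several rounds of SIR
probing with on-off powers in a Poisson network, and they treat the coupling by
an independence approximation.

The centralized problem of choosing powers and removing links so as to minimize
the outage goes back to Zander \cite{zander}. Kesselheim \cite{kesselheim}
approximates the largest feasible set of links within a constant factor, which
does not determine the outage when almost all links can be served. Moustakas,
Mertikopoulos and Bambos \cite{moustakas} relate optimal powers to random walks
and study the probability that a randomly thinned lattice network is
infeasible. To our knowledge, the optimal outage exponent of a Poisson network
has not been determined.

The present work uses the model of \cite{dester} with a processing gain $G$:
the thresholds are divided by $G$ and the densities are multiplied by
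$G^{2/\alpha}$, where $\alpha$ is the path loss exponent. Condition
\eqref{eq:dcb} does not change with $G$, but what power control can achieve
does. We prove two results, each consisting of a construction and a converse.

The first result (Theorem~\ref{th:feedback}) concerns distributed protocols
with $K$ power levels and finitely many rounds of quantized feedback, whose
overhead is neglected. As $G\to\infty$, the factor $a/(1-a)$ in \eqref{eq:dcb}
cannot be reduced below $K((1-a)^{-1/K}-1)-a$. This value is attained when
$(1-a)(1+a)^K\le 1$, which holds at all rates for on-off protocols. With
unrestricted $K$, the best factor is within an additive $1/2$ of
$\ln\frac1{1-a}-a$. The share $1/\epsilon$ therefore becomes
$\ln(1/\epsilon)$.

The second result (Theorem~\ref{th:central}) concerns all stationary
schedulers, which may know every position and fading gain and may use
arbitrarily large powers. In the limit of small $\phi_n\lambda_n$, we find
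which outage probabilities $\e^{-L_1}\le\dots\le\e^{-L_N}$ are attainable. To
first order in the exponents, the conditions are
\[
  L_1<\frac2\alpha\ln G
  \qquad\text{and}\qquad
  L_n\sum_{k\le n}\phi_k\lambda_k<1\quad\text{for every } n .
\]
In this limit and for large enough $G$, feedback is therefore asymptotically
optimal when the classes have equal exponents. With unequal exponents,
centralization multiplies the admissible densities by at most $N$, and this
factor is sharp.

The remaining sections proceed as follows. Section~\ref{sec:model} gives the
model. Section~\ref{sec:single} analyzes one link among independent
interferers. Section~\ref{sec:multi} contains the two theorems, and
Section~\ref{sec:app} compares the resulting regions. The longer proofs are in
the appendices. Table~\ref{tab:symbols} lists the notation.

\section{System Model}\label{sec:model}

\begin{table}[hbt]
\centering
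\caption{Main Notation}\label{tab:symbols}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\alpha>2$, $\delta=2/\alpha$ & path loss exponent and derived constant\\
$\mathcal N=\{1,\dots,N\}$ & set of traffic classes\\
$a_n\in(0,1)$, $p_{s,n}$ & arrival rate and success probability\\
$G\ge1$, $\sigma=G^{1/\alpha}$ & processing gain and associated length scale\\
$G^\delta\lambda_n$, $\theta_n/G$, $\overline R_n$
  & density, SIR threshold and mean link distance\\
$\phi_n$ & $4\,\Gamma(1+\delta)\Gamma(1-\delta)\,\overline R_n^2\,\theta_n^\delta$\\
$\kappa_n=\phi_n\lambda_n$ & normalized density\\
$P_i$, $T_i$ & power used and power required by link $i$\\
$\P_n$, $\E_n$ & probability and mean for a typical link of class $n$\\
\bottomrule
\end{tabular}
\end{table}

In each slot, the sources of class $n$ form a Poisson point process (PPP) in
$\R^2$ of density $G^\delta\lambda_n>0$, independently across classes. Each
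destination lies in a uniform direction from its source, at a Rayleigh distance
of mean $\overline R_n$. The path loss at distance $r$ is $r^{-\alpha}$, and
there is no noise. The fading gains $h_{ij}$, from source $j$ to destination
$i$, are independent unit exponentials. A transmission of class $n$ succeeds if
its SIR exceeds $\theta_n/G$. For each $G$ this is an instance of the model of
\cite{dester}, whose stability condition is \eqref{eq:dcb}.

We dilate the plane by $\sigma=G^{1/\alpha}$, so that $\sigma^2=G^\delta$. The
sources $X_i$ of class $n$ now have density $\lambda_n$. Their destinations are
$Y_i=X_i+\sigma Z_i$, where $Z_i$ is an isotropic Gaussian vector with
$\E\|Z_i\|^2=4\overline R_n^2/\pi$. Link $i$, of class $n(i)$, succeeds if and
only if
\begin{equation}\label{eq:success}
  P_i>T_i\triangleq\sum_{j\ne i}A_{ij}P_j,\qquad
  A_{ij}\triangleq\frac{g_i\,h_{ij}}{\|X_j-Y_i\|^{\alpha}},\qquad
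  g_i\triangleq\frac{\theta_{n(i)}\|Z_i\|^\alpha}{h_{ii}} .
\end{equation}
Writing $w_{ij}=(g_ih_{ij})^\delta$, we have
\begin{equation}\label{eq:w}
  A_{ij}^\delta=\frac{w_{ij}}{\|X_j-Y_i\|^2},\qquad
  \pi\,\E_n[w_{ij}]=\phi_n .
\end{equation}

Every source has an infinite buffer. A success removes one packet, after which
a new packet arrives with probability $a_n$. We keep the high-mobility
assumption of \cite{stamatiou,dester}: positions and fading are drawn afresh in
every slot, and the internal states of the sources at the start of a slot are
independent marks, identically distributed within each class. The network is
\emph{stable} if the queue length $Q(t)$ of a typical source of each class is
tight. We need two standard facts.
\begin{itemize}
\item[(S1)] Suppose that the same rule is used in all slots, ignoring the
queues and sending dummy packets if necessary, and that $p_{s,n}>a_n$ for all
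$n$. Then the network is stable, with mean delays $(1-a_n)/(p_{s,n}-a_n)$,
because each queue has Bernoulli arrivals and services.
\item[(S2)] In a stable network, the time average of $p_{s,n}$ has lower limit
at least $a_n$. Indeed, $Q(t)/t\to0$ in probability, so the number of
departures per slot tends to $a_n$ in probability, and hence in mean.
\end{itemize}

We consider two ways of choosing the powers. A \emph{scheduler} is any rule
that assigns finite powers $P_i\ge0$ which are jointly stationary in space with
the network. It may use all positions, fading gains, queues and past events.

A \emph{$K$-level feedback protocol} has $K$ positive powers for each class, a
finite set of positive thresholds, and a number $r$ of probing rounds. In each
of the rounds $0,\dots,r$ of a slot, a source is silent or uses one of its
powers. After each round, it learns from its destination which thresholds
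exceed the current value of $T_i$. The destination is assumed to know its
direct gain, so it can compute $T_i$ from the measured interference. Round $r$
carries the packet. The channel is constant during the slot, and the duration
of the probing is neglected. The decisions of a source may depend on its
feedback, its queue, its own past, private randomness, the time and $G$. We say
that $\bm a$ is \emph{supported with $K$ levels} if, for some fixed powers,
thresholds and $r$, the network can be made stable for all sufficiently large
$G$.

\section{Single Link Analysis}\label{sec:single}

We first study a link whose interferers choose their powers independently. The
following lemma is the calculation of \cite{dester}, read as a statement about
the required power.

\begin{lemma}\label{lem:law}
Suppose that the powers of the interferers of a typical link are independent
marks, independent of their positions, of the fading gains towards its
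destination and of its vector $Z$. Let
$I=\sum_k\lambda_k\E_k[P^\delta]<\infty$. Then
\[
  \P_n(T^\delta<x)=\frac{x}{x+\phi_nI},\qquad x>0 .
\]
\end{lemma}

\begin{proof}
Since the direct fading gain is exponential, the Laplace functional of the PPP
gives
\[
  \P_n(T^\delta<x\mid Z)=\exp\bigl(-\pi\Gamma(1+\delta)\Gamma(1-\delta)\,
  \theta_n^\delta\|Z\|^2I/x\bigr).
\]
Now average over $\|Z\|^2$, which is exponential with mean
$4\overline R_n^2/\pi$.
\end{proof}

The quantity $\E_n[P^\delta]$ measures the interference that a link creates.
The next proposition bounds it in terms of the success probability. Define
\begin{equation}\label{eq:cK}
  c_K(p)\triangleq K\bigl((1-p)^{-1/K}-1\bigr)-p,\qquad 0\le p<1 .
\end{equation}
This function is increasing, convex and unbounded.

\begin{proposition}\label{prop:cost}
In the setting of Lemma~\ref{lem:law}, let $I>0$. Suppose that the power $P$ of
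the link takes at most $K$ positive values, and let it depend on $T$ in any
way. If $\P_n(P>T)=p$, then $\E_n[P^\delta]\ge\phi_nI\,c_K(p)$.
\end{proposition}

\begin{proof}
Let $x_1<\dots<x_K$ include all the positive values of $P^\delta$, and put
$s_k=x_k/(x_k+\phi_nI)$ and $s_0=0$. By Lemma~\ref{lem:law},
$S=T^\delta/(T^\delta+\phi_nI)$ is uniform on $(0,1)$. Success implies that
$S<s_K$ and $P^\delta\ge\min\{x_k:s_k>S\}$. This minimum is nondecreasing in
$S$, so its integral over an event of probability $p$ is at least its integral
over $\{S<p\}$. With $t_k=\min\{s_k,p\}$, so that $t_K=p$, we obtain
\[
  \frac{\E_n[P^\delta]}{\phi_nI}
  \ge\sum_{k=1}^K(t_k-t_{k-1})\frac{t_k}{1-t_k}
  =\sum_{k=1}^K\frac{1-t_{k-1}}{1-t_k}-K-p .
\]
The $K$ ratios have product $1/(1-p)$. The inequality between arithmetic and
geometric means finishes the proof.
\end{proof}

Under a feedback protocol the powers are not independent. For large $G$,
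however, the sources close to a destination have their own destinations far
from it and from each other. This suggests the following \emph{tree model}. The
root is a link of a given class. The interferers of each link $v$ are its
children. Their positions $U_j$ relative to the destination of $v$ form fresh
PPPs of densities $\lambda_1,\dots,\lambda_N$, with fresh marks, and
$T_v=\sum_jg_vh_{vj}\|U_j\|^{-\alpha}P_j$. The powers of a child depend only on
its own marks and its descendants. Hence Lemma~\ref{lem:law} applies at every
link of the tree in every round.

Once its internal state and private randomness are fixed, a source follows a
\emph{strategy}, that is, a map from the feedback received in the slot to its
next power.

\begin{lemma}\label{lem:tree}
Fix the powers, thresholds and number of rounds of a feedback protocol. As
$G\to\infty$, the difference between the values of $p_{s,n}$ in the network and
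in the tree model tends to zero, uniformly over the distributions of the
strategies of the classes.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

\section{Multiple-Class Network}\label{sec:multi}

\subsection{Stability Conditions for Feedback Protocols}

Besides $c_K$, we use the function
\[
  \overline c_K(p)\triangleq K\bigl((1-p)^{-1/K}-1\bigr)
  -p\,\min\Bigl\{1,\frac{(1-p)^{-1/K}}{1+p}\Bigr\} .
\]

\begin{theorem}\label{th:feedback}
If $\sum_n\kappa_n\overline c_K(a_n)<1$, then $\bm a$ is supported with $K$
levels. Conversely, if $\bm a$ is supported with $K$ levels, then
$\sum_n\kappa_nc_K(a_n)\le1$. The two sums are equal when
$(1-a_n)(1+a_n)^K\le1$ for all $n$. In particular, for $K=1$ the supported
region is, up to its boundary,
\[
  \sum_{n\in\mathcal N}\phi_n\lambda_n\,\frac{a_n^2}{1-a_n}<1 .
\]
\end{theorem}

\begin{proof}
\emph{Necessity.} Consider the last round in the tree model, and let
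$I=\sum_n\lambda_n\E_n[P^\delta]$. If $I=0$, no link succeeds. Otherwise,
Proposition~\ref{prop:cost} gives $I\ge I\sum_n\kappa_nc_K(p_{s,n})$. In both
cases the vector of success probabilities lies in
$\mathcal C=\{\bm p\in[0,1)^N:\sum_n\kappa_nc_K(p_n)\le1\}$. This set is
compact, convex and closed under decreasing coordinates. By
Lemma~\ref{lem:tree}, the vector of the network is within $o(1)$ of
$\mathcal C$, uniformly over the slots, and so are its time averages. Applying
(S2) and letting $G\to\infty$ gives $\bm a\in\mathcal C$.

\emph{Sufficiency.} As $\overline c_K$ is continuous and tends to infinity at
$1$, there are $p_n\in(a_n,1)$ with $\sum_n\kappa_n\overline c_K(p_n)=1$. Put
\[
  \gamma_n=(1-p_n)^{-1/K},\qquad
  \beta_n=\min\Bigl\{1,\frac{\gamma_n}{1+p_n}\Bigr\},\qquad
  x_{n,k}=\phi_n(\gamma_n^k-1) .
\]
Class $n$ uses $x_{n,1}^{1/\delta},\dots,x_{n,K}^{1/\delta}$ both as powers and
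as thresholds. Once per slot, each source tosses a coin with heads probability
$\beta_n$. Let $f(y)$ be the least $x_{n,k}$ greater than $y$. If there is
none, let $f(y)=0$ on heads and $f(y)=x_{n,K}$ on tails. Denote by $x^{(m)}$
and $y^{(m)}$ the values of $P^\delta$ and $T^\delta$ in round $m$. The
protocol is
\[
  x^{(m+1)}=f\bigl(y^{(m)}\bigr),
\]
started from a private random variable $y^{(-1)}$ with distribution function
$x/(x+\phi_n)$. It is a quantized mixture of the rules of \cite{grandhi} and
\cite{berggren}.

We analyze it in the tree model, where the coin of a link is independent of its
sequence $y^{(m)}$. If $y$ has distribution function $x/(x+\phi_n)$, then
$\P(y<x_{n,k})=1-\gamma_n^{-k}$, and therefore
\[
  \E_n[f(y)]=\phi_n\bigl(c_K(p_n)+(1-\beta_n)p_n\bigr)
  =\phi_n\overline c_K(p_n).
\]
By induction and Lemma~\ref{lem:law}, $I=1$ in every round and every $y^{(m)}$
has this distribution.

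It remains to show that the powers themselves settle down. This is a question
of endogeny in the sense of Aldous and Bandyopadhyay \cite{aldous}, and we
follow their idea of comparing two coupled solutions. Let
$d_m=\frac12\sum_n\lambda_n\E_n|x^{(m+1)}-x^{(m)}|$. If every child used
$\max\{x^{(m)},x^{(m+1)}\}$, we would have $I=1+d_m$, and the resulting value
$y^+$ of $T^\delta$ would dominate both $y^{(m)}$ and $y^{(m+1)}$. Dropping the
class index, Lemma~\ref{lem:law} gives
\begin{align*}
  \P\bigl(y^{(m)}<x_k\le y^{(m+1)}\bigr)
  &\le\P(y^{(m)}<x_k)-\P(y^+<x_k)\\
  &=\frac{(\gamma^k-1)\,d_m}{\gamma^k(\gamma^k+d_m)}
  \le\frac{\gamma^k-1}{\gamma^{2k}}\cdot\frac{d_m}{1+\epsilon d_m},
\end{align*}
where $\epsilon=\min_n(1-p_n)$. The same bound holds with the two rounds
exchanged. The function $f$ jumps by $\phi\gamma^k(\gamma-1)$ at $x_k$ for
$k<K$, and on heads it drops by $\phi(\gamma^K-1)$ at $x_K$. Hence
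\[
  \tfrac12\E\bigl|x^{(m+2)}-x^{(m+1)}\bigr|
  \le\frac{\phi\,d_m}{1+\epsilon d_m}
  \Bigl[(\gamma-1)\sum_{k=1}^{K-1}(1-\gamma^{-k})+\beta p^2\Bigr].
\]
The bracket equals $K(\gamma-1)-\gamma p+\beta p^2$. Since
$\beta(1+p)\le\gamma$, it is at most $K(\gamma-1)-\beta p=\overline c_K(p)$.
Summing over the classes yields $d_{m+1}\le d_m/(1+\epsilon d_m)$, so
$d_m\le1/(\epsilon m)$.

There are finitely many powers, so $\P_n(x^{(r)}\ne x^{(r+1)})\to0$ as
$r\to\infty$. Moreover, $\P_n(x^{(r+1)}>y^{(r)})=p_n$. Thus
$\P_n(x^{(r)}>y^{(r)})>a_n$ for all $n$ once $r$ is large. Lemma~\ref{lem:tree}
and (S1) complete the proof.
\end{proof}

\begin{corollary}\label{cor:unlimited}
The vector $\bm a$ is supported with some finite number of levels if
\[
  \sum_n\kappa_n\Bigl(\ln\frac1{1-a_n}-\frac{a_n}{1+a_n}\Bigr)<1,
  \quad\text{and only if}\quad
  \sum_n\kappa_n\Bigl(\ln\frac1{1-a_n}-a_n\Bigr)\le1 .
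\]
\end{corollary}

\begin{proof}
As $K\to\infty$, $K((1-a)^{-1/K}-1)$ decreases to $\ln\frac1{1-a}$ and
$(1-a)^{-1/K}\to1$.
\end{proof}

\subsection{Stability Conditions for Arbitrary Schedulers}

We now ask whether more information can improve on the logarithm in
Corollary~\ref{cor:unlimited}. Fix $\alpha$, $\overline R_n$, $\theta_n$ and
numbers $\nu_n>0$, and let
\[
  \lambda_n=\tau\nu_n,\qquad \tau\to0 .
\]
Below, $c$ and $C$ denote positive constants that may change from line to line
and do not depend on $\tau$, on $G$ or on the scheduler.

A \emph{path} is a sequence $(i_0,\dots,i_k)$ of distinct links, and its
\emph{edges} are the pairs $(i_{m-1},i_m)$. Its \emph{heights} are $u_0=0$ and
$u_m=\delta\ln(A_{i_0i_1}\cdots A_{i_{m-1}i_m})$. If $k\ge1$ and all the links
of the path succeed, then \eqref{eq:success} gives
\begin{equation}\label{eq:chain}
  P_{i_0}^\delta>\e^{u_k}P_{i_k}^\delta .
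\end{equation}
The mean number of paths with given heights does not depend on $G$.

\begin{lemma}\label{lem:paths}
Per unit area for the first source, the mean measure of the paths with classes
$n_0,\dots,n_k$ and heights $u_1,\dots,u_k$ is
\[
  \lambda_{n_k}\e^{-u_k}\prod_{m=1}^k\kappa_{n_{m-1}}\,\mathrm du_m
  =\lambda_{n_0}\frac{\phi_{n_0}}{\phi_{n_k}}\,
  \e^{-u_k}\prod_{m=1}^k\kappa_{n_m}\,\mathrm du_m .
\]
Under this measure, the triples $(Z_{i_m},h_{i_mi_m},h_{i_mi_{m+1}})$, $m<k$,
are independent of each other and of the heights, and their laws are reweighted
by $w_{i_mi_{m+1}}$. The vector $Z_{i_k}$ and the other fading gains keep their
original laws, independently of these variables and of the source positions.
\end{lemma}

\begin{proof}
Apply the multivariate Mecke formula \cite[Ch.~4]{last} and integrate over the
offsets $X_{i_m}-Y_{i_{m-1}}$. Given $w$, the map $x\mapsto b=\ln(w/\|x\|^2)$
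sends Lebesgue measure on $\R^2$ to $\pi w\,\e^{-b}\mathrm db$. By
\eqref{eq:w}, here $b=u_m-u_{m-1}$ and $\pi w$ has mean $\phi_{n_{m-1}}$.
\end{proof}

With one class, the paths whose heights stay in an interval of length $L$ thus
multiply at the rate $\kappa_1L$ per edge. The next two propositions show that
the point where this rate equals one determines the optimal outage.

\begin{proposition}\label{prop:lower}
Let $\mathcal M\subset\mathcal N$ be nonempty and let $\eta>0$. For all
sufficiently small $\tau$, all $G\ge1$, every scheduler and every slot,
\begin{align}
  1-p_{s,n}&\ge c\,\tau\,G^{-\delta}\qquad(n\in\mathcal N),\label{eq:lowA}\\
  \frac{\sum_{n\in\mathcal M}\lambda_n(1-p_{s,n})}
       {\sum_{n\in\mathcal M}\lambda_n}
  &\ge\exp\Bigl(-\frac{1+\eta}{\sum_{n\in\mathcal M}\kappa_n}\Bigr).
  \label{eq:lowB}
\end{align}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
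\end{proof}

\begin{proposition}\label{prop:upper}
Let $\ell_1\ge\dots\ge\ell_N>0$ satisfy
\begin{equation}\label{eq:weak}
  \ell_n\sum_{k\le n}\phi_k\nu_k<1\qquad\forall n\in\mathcal N .
\end{equation}
For all sufficiently small $\tau$ and all $G\ge1$, there is a scheduler, using
only the current positions and fading gains, such that
\[
  1-p_{s,n}\le C\bigl(\tau\,\e^{-\ell_n/\tau}+G^{-\delta}\bigr)
  \qquad\forall n\in\mathcal N .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}\label{th:central}
Let $\lambda_n=\tau\nu_n$ and $a_n=1-\e^{-\ell_n/\tau}$, where
$\ell_1\ge\dots\ge\ell_N>0$. Let $G=G(\tau)\ge1$ satisfy
$\tau\delta\ln G\to\ell_0\in[0,\infty]$ as $\tau\to0$. If
\[
  \ell_1<\ell_0\qquad\text{and}\qquad
  \max_{n\in\mathcal N}\ \ell_n\sum_{k\le n}\phi_k\nu_k<1,
\]
then, for all sufficiently small $\tau$, some scheduler makes the network
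stable. If either inequality is strictly reversed, then, for all sufficiently
small $\tau$, no scheduler does.
\end{theorem}

\begin{proof}
Under the two conditions, Proposition~\ref{prop:upper} gives
$1-p_{s,n}=o(\e^{-\ell_n/\tau})$, and (S1) applies. If $\ell_1>\ell_0$, the
right side of \eqref{eq:lowA} exceeds $1-a_1$ for small $\tau$, so (S2) rules
out stability. If $\ell_n\sum_{k\le n}\phi_k\nu_k>1$, take
$\mathcal M=\{1,\dots,n\}$ and $\eta$ small. The right side of \eqref{eq:lowB}
then exceeds $\e^{-\ell_n/\tau}=\max_{k\le n}(1-a_k)$, and (S2) again rules out
stability.
\end{proof}

\begin{corollary}\label{cor:single}
For one class, let $\epsilon^*$ be the infimum of $1-p_s$ over all schedulers.
As $\lambda\to0$, uniformly in $G\ge1$,
\[
  \ln\frac1{\epsilon^*}
  =\min\Bigl\{\frac1{\phi\lambda},\ \delta\ln G\Bigr\}
  +o\Bigl(\frac1{\phi\lambda}\Bigr).
\]
\end{corollary}

\begin{proof}
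Combine Proposition~\ref{prop:lower}, for arbitrarily small $\eta$, with
Proposition~\ref{prop:upper}, for $\ell_1$ arbitrarily close to
$1/(\phi_1\nu_1)$.
\end{proof}

\section{Interpretation and Applications}\label{sec:app}

\subsection{Number of power levels}

Table~\ref{tab:num} evaluates the results for one class. At $a=0.999$ and large
$G$, three levels admit about $38$ times the density allowed by \eqref{eq:dcb},
and the best gain with unrestricted $K$ is between $155$ and $170$. On-off
control gains exactly the factor $1/a$, so it is useful mainly at low rates.

\begin{table}[hbt]
\centering
\caption{Supremum of the Supported Values of $\phi\lambda$ (Rounded)}
\label{tab:num}
\begin{tabular}{lccccc}
\toprule
$a$ & Fixed power \cite{dester} & $K=1$ & $K=2$ & $K=3$ & Any $K$ (bounds)\\
\midrule
$0.9$   & $0.111$   & $0.123$   & $0.292$  & $0.390$  & $0.547$--$0.713$\\
$0.99$  & $0.0101$  & $0.0102$  & $0.0588$ & $0.101$  & $0.243$--$0.277$\\
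$0.999$ & $0.00100$ & $0.00100$ & $0.0166$ & $0.0385$ & $0.156$--$0.169$\\
\bottomrule
\end{tabular}
\end{table}

A large processing gain is needed for such improvements. By \eqref{eq:lowA},
when $G$ is fixed and the densities tend to zero, no scheduler reduces the
outage of fixed powers by more than a factor of order $G^\delta$.

\subsection{Feedback and centralized control}

Let $\lambda_n=\tau\nu_n$ and $a_n=1-\e^{-\ell_n/\tau}$, and allow $K$ and $G$
to be as large as needed for each $\tau$. By Corollary~\ref{cor:unlimited} and
Theorem~\ref{th:central}, the limiting regions as $\tau\to0$ are, up to their
boundaries,
\[
  \sum_n\ell_n\phi_n\nu_n<1\quad\text{(feedback)},\qquad
  \max_n\ \ell_n\sum_{k\le n}\phi_k\nu_k<1\quad\text{(any scheduler)}.
\]
With feedback, the classes divide one budget, as they do in \cite{dester}. With
a scheduler, the constraint of a class involves only the classes that are at
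least as demanding.

The two expressions agree when all the $\ell_n$ are equal. In general, each
term of the sum is at most the maximum, so centralization multiplies the
admissible densities by at most $N$. For $\ell_n=M^{-n}$ and $\phi_n\nu_n=M^n$,
the sum is $N$ and the maximum is less than $M/(M-1)$. Letting $M\to\infty$
shows that the factor $N$ is sharp.

\subsection{Low arrival rates}

The converse of Theorem~\ref{th:feedback} does not extend to all schedulers at
low rates. Keeping sources away from unintended destinations is known to be
very effective at large processing gain \cite{hasan,yang}. The following
example obtains this effect from a common map of powers alone.

\begin{proposition}\label{prop:half}
If $a_n<1/2$ for all $n$, then for any fixed $\lambda_1,\dots,\lambda_N$ and
all sufficiently large $G$, some scheduler makes the network stable.
\end{proposition}

\begin{proof}
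In each slot, tile the plane by a uniformly shifted grid of squares of side
$\sqrt\sigma$, with independent uniform labels in $\{1,\dots,M\}$. A source in
a square with label $m$ uses $P^\delta=M^m$. As $\sigma\to\infty$, the two ends
of a typical link lie in different squares with probability tending to one. The
distance from its destination to the grid lines tends to infinity in
probability, and the powers are bounded, so the interference from other squares
vanishes. By Lemma~\ref{lem:law}, with $\lambda=\sum_k\lambda_k$,
\[
  p_{s,n}\to\frac1{M^2}\sum_{m,m'}\frac{M^m}{M^m+\phi_n\lambda M^{m'}}
  \ge\frac{M-1}{2M}\cdot\frac{M}{M+\phi_n\lambda}.
\]
This exceeds $a_n$ for large $M$, and (S1) applies.
\end{proof}

\section{Conclusions}

We studied how far power control can extend the stability region of
\cite{dester}. For feedback protocols at large processing gain, the condition
remains a sum over the classes, but the cost of an outage probability
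$\epsilon$ falls from $1/\epsilon$ to about $\ln(1/\epsilon)$. For arbitrary
schedulers, we found the exact region of outage exponents at low normalized
density, and it shows that the logarithm cannot be improved. The exact feedback
region when $(1-a_n)(1+a_n)^K>1$ for some class, and the exact centralized
region at a fixed density, remain open.

\appendices

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

\begin{proof}
Fix $\eta>0$. We explore the tree from the root, letting each link of depth
$d\le r$ reveal its children with $\|U_j\|\le\rho_d$. The mean number $M_d$ of
revealed links of depth $d$ depends only on $\rho_0,\dots,\rho_{d-1}$. The
\emph{far field} of a link $v$ of depth $d$ is the contribution to $T_v$ of the
interferers at distance greater than $\rho_d$ from its destination, when all of
them use the largest power of the protocol.

Choose $\eta_d>0$ and $\rho_d$ successively for $d=0,\dots,r$. By
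Lemma~\ref{lem:law}, in each round $T_v^\delta$ is either zero or has density
at most $1/(4x)$ at $x$, whatever the strategies. We can therefore choose
$\eta_d$ so that, except with probability $\eta/M_d$, $T_v$ is in all rounds
farther than $\eta_d$ from every threshold and every positive power. Since
$\alpha>2$, we can then choose $\rho_d$ so that the far field exceeds
$\eta_d/2$ with probability at most $\eta/M_d$.

Place the revealed links in the plane by setting $X_j=Y_v+U_j$ and
$Y_j=X_j+\sigma Z_j$, with the source of the root at the origin. The sums of
the vectors $Z$ along the branches from the root to the revealed links are
almost surely distinct and nonzero. Thus, as $\sigma\to\infty$, the explored
discs around the destinations move infinitely far from each other and from the
origin.

Now perform the same exploration in the network, starting from a typical link.
As long as the discs are disjoint and avoid the origin, the two explorations
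can be coupled to be identical, including the strategies. Given the
exploration, the unrevealed sources of the network form PPPs outside the discs.
Their contribution to a far field is stochastically at most the far field in
the tree. The contribution of the revealed sources tends to zero in
probability.

Hence, except with probability $3(r+1)\eta+o(1)$, the following holds. The
explorations coincide; every revealed link of depth $d\le r$ has far field at
most $\eta_d$ in both models; and its values of $T_v$ in the tree are farther
than $\eta_d$ from all thresholds and positive powers. None of these estimates
depends on the distributions of the strategies.

On this event, the revealed links of depth at most $r+1-m$ use the same power
in round $m$ in both models. This is clear for $m=0$. If it holds up to round
$m$, then the two values of $T_v$ at a link of depth $d\le r-m$ differ by at
most $\eta_d$ in those rounds. That link receives the same feedback in both
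models and makes the same next choice. In round $r$, the root and its revealed
children therefore use the same powers, and the root succeeds in both models or
in neither. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
\emph{Step 1: conflicting pairs.} Call two links $i,j$ of class $n$
\emph{crossed} if $\|X_j-Y_i\|\le1$, $\|X_i-Y_j\|\le1$, $A_{ij}\ge1$,
$A_{ji}\ge1$, and no third source of class $n$ is within distance $1$ of $Y_i$
or $Y_j$. Crossed pairs are disjoint, and by \eqref{eq:success} each contains a
failed link.

Suppose that $3\le\|Z_i\|\le4$ and $\|X_j-Y_i\|\le1$. The condition
$\|X_i-Y_j\|\le1$ confines $Z_j$ to a disc of radius $1/\sigma$ inside
$\{1\le\|z\|\le6\}$, so it has probability at least $c/\sigma^2$. The
conditions on $A$ then hold if $\theta_nh_{ij}\ge h_{ii}$ and
$\theta_nh_{ji}\ge h_{jj}$. The last condition has probability at least
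$\e^{-2\pi\lambda_n}$. By the Mecke formula, a typical link is crossed with
probability at least $c\lambda_n/\sigma^2$. This proves \eqref{eq:lowA}.

\emph{Step 2: parameters.} To prove \eqref{eq:lowB}, delete the classes outside
$\mathcal M$, which can only help the others. Write $\lambda$ and $\kappa$ for
the sums of $\lambda_n$ and $\kappa_n$ over $\mathcal M$, and
$\overline\epsilon$ for the left side of \eqref{eq:lowB}. Choose
$\zeta\in(0,1)$ with $(1+2\zeta)\e^{2\zeta}\le1+\eta$. Choose $H$,
independently of $\tau$, such that
\[
  \kappa'\triangleq\sum_{n\in\mathcal M}\pi\lambda_n\,
  \E_n\bigl[w_{ij}\mathbf 1\{w_{ij}\le H\}\bigr]\ge\e^{-\zeta}\kappa .
\]
Put $L=\e^\zeta/\kappa'$. Then $L\le\e^{2\zeta}/\kappa$, and $L$ is of order
$1/\tau$. It suffices to show that $\overline\epsilon\ge\e^{-(1+2\zeta)L}$. If
$\sigma^2\le\e^{(1+\zeta)L}$, this follows from \eqref{eq:lowA}. We therefore
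assume that
\begin{equation}\label{eq:sigma}
  \sigma^2>\e^{(1+\zeta)L}.
\end{equation}

Let $b=\lceil L^3\rceil$, $k=\lceil L^5\rceil$ and $\rho^2=H\e^L$. Let $W$ be a
square of side $b\sigma$ and area $|W|$. A link is \emph{in $W$} if both of its
ends are. The \emph{reduced heights} of a path are $v_m=u_m-m\zeta$.

A \emph{candidate} is a path with $k$ edges, with $w\le H$ on every edge and
$0\le v_m\le L$ for every $m$. By \eqref{eq:w}, each of its edges $(i,j)$ has
$\|X_j-Y_i\|\le\rho$. A \emph{ladder} is a candidate whose links are in $W$ and
in which $\|X_{i_l}-Y_{i_m}\|>\rho$ whenever $l\notin\{m,m+1\}$. We will find
many disjoint ladders, and then show that the powers cannot vary enough to
satisfy \eqref{eq:chain} along them.

\emph{Step 3: the number of ladders.} By Lemma~\ref{lem:paths}, summed over the
classes, the candidates have mean measure
\[
  \lambda(\kappa')^k\e^{-u_k}\,\mathrm du
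  =\lambda L^{-k}\e^{-v_k}\,\mathrm dv,\qquad v\in[0,L]^k,
\]
per unit area. Its total mass is $\lambda(1-\e^{-L})/L$. Under the normalized
measure, the vectors $Z_{i_m}$ are independent and isotropic. Their densities
and variances are bounded by a constant, because the reweighting is bounded.

The offsets along a candidate have total length at most $k\rho$, which is
$o(\sigma)$ by \eqref{eq:sigma}. By Kolmogorov's maximal inequality, a
candidate starting in the central square of side $b\sigma/2$ leaves $W$ with
probability $O(k/b^2)=o(1)$. For $l\ne m+1$, the vector $X_{i_l}-Y_{i_m}$ is
within $k\rho$ of $\pm\sigma$ times a nonempty sum of the vectors $Z$. So the
last condition in the definition of a ladder fails with probability
$O(k^4\rho^2/\sigma^2)=o(1)$. The number $S$ of ladders thus satisfies
\begin{equation}\label{eq:first}
  \E[S]\ge c\,\lambda|W|/L .
\end{equation}

\emph{Step 4: overlaps.} Condition on a ladder $\omega$, in the sense of the
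Mecke formula. We bound the mean number of candidates that share a link with
it. If an edge of such a candidate joins two links of $\omega$, it is an edge
of $\omega$, by the definition of a ladder. The candidate therefore consists of
an initial piece, then $t\ge1$ segments of $\omega$ joined by $t-1$ detours,
and then a final piece. Each detour contains at least one link outside
$\omega$. The initial and final pieces may be empty, and a segment may be a
single link.

Consider a piece with $l\ge1$ new links and given endpoints on $\omega$.
Measure its reduced heights from its own first link. Their range is at most
$L$. The set of $(v_1,\dots,v_l)$ for which $0,v_1,\dots,v_l$ have range at
most $L$ has volume $(l+1)L^l$, as one sees by fixing the position of the
minimum. The computation of Lemma~\ref{lem:paths} gives the following bounds.
\begin{itemize}
\item For an initial piece, integrate over the destinations, going backwards
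from $\omega$. The mean measure is $L^{-l}\e^{-v_l}\mathrm dv$ on $[0,L]^l$,
and its mass is at most $1$.
\item For a final piece, the first edge has $w\le H$. The mean measure is at
most $\pi H\lambda(\kappa')^{l-1}\e^{-u_l}\mathrm du\le
CL^{-l}\e^{-v_l}\mathrm dv$. Its mass is at most $C(l+1)\e^L$.
\item For a detour, the first $l$ edges have mean measure at most
$CL^{-l}\e^{-v_l}\mathrm dv$ as well. Since $v_{l+1}\ge-L$, the destination of
the last new link must lie within distance $(H\e^{L+v_l})^{1/2}$ of a given
source of $\omega$. This has probability at most $C\e^{L+v_l}/\sigma^2$. By
\eqref{eq:sigma}, the mass is at most $C(l+1)\e^{-\zeta L}$.
\end{itemize}
Different pieces use different new links, so these bounds multiply. Each
segment can be chosen in at most $(k+1)^2$ ways, and $l\le k$. The mean number
of candidates meeting $\omega$ is thus at most
\[
  Ck^5\e^L\sum_{t\ge1}\bigl(Ck^4\e^{-\zeta L}\bigr)^{t-1}\le CL^{25}\e^L .
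\]

Let $S_2$ be the number of ordered pairs of ladders with a common link, equal
pairs included. We have shown that $\E[S_2]\le CL^{25}\e^L\,\E[S]$. Let $S_0$
be the largest number of ladders no two of which share a link. By Tur\'an's
theorem, a graph with $S$ vertices and mean degree $d$ has an independent set
of size at least $S/(d+1)$. Hence $S^2\le S_0S_2$. The Cauchy--Schwarz
inequality and \eqref{eq:first} give
\begin{equation}\label{eq:packing}
  \E[S_0]\ge\frac{\E[S]^2}{\E[S_2]}\ge c\,\lambda|W|\,L^{-26}\e^{-L}.
\end{equation}

\emph{Step 5: links are evenly spread.} Put $\varepsilon=\e^{-(1+\zeta/2)L}$
and $s=\varepsilon\lambda\sigma^2$. By \eqref{eq:sigma},
$s\ge\lambda\e^{\zeta L/2}$. Divide $W$ into $b^2$ \emph{blocks} of side
$\sigma$. Divide each block into $\lfloor\sqrt{s/2}\rfloor^2$ equal square
\emph{cells}. For small $\tau$, a cell has area at most
$4/(\varepsilon\lambda)\le\e^{2L}$.

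Let $U$ and $U'$ be unions of cells, each inside one block, the two blocks
being equal or adjacent. The number of links with source in $U$ and destination
in $U'$ is Poisson, with mean at least $2c_0\lambda|U||U'|/\sigma^2$ for a
constant $c_0>0$. Let $\mathcal E$ be the event that, for all such $U$ and
$U'$,
\begin{itemize}
\item[(i)] there are at least $c_0\lambda|U||U'|/\sigma^2-s$ links from $U$ to
$U'$;
\item[(ii)] $U$ contains at most $2\lambda|U|+s$ sources and at most
$2\lambda|U|+s$ destinations.
\end{itemize}
A Poisson variable $\xi$ of mean $\mu$ has $\E[\e^{-\xi}]\le\e^{-\mu/2}$ and
$\E[\e^{\xi}]\le\e^{2\mu}$. Each of the requirements thus fails with
probability at most $\e^{-s}$. For small $\tau$, it follows that
$\P(\mathcal E^c)\le Cb^24^{s/2}\e^{-s}\le\varepsilon^2$.

Call link $i$ \emph{irregular} if some $j\ne i$ has
$\|X_j-Y_i\|^2\le2\e^{2L}$ and $A_{ij}^\delta<\e^{-6L}$. We have
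$\P(w_{ij}<x)\le Cx$, because $\|Z_i\|^2$ has a bounded density and
$\E[(h_{ii}/h_{ij})^\delta]<\infty$. A typical link is therefore irregular with
probability at most $C\lambda\e^{2L}\e^{-4L}\le\varepsilon$. Call a link in $W$
\emph{bad} if it fails or is irregular, and \emph{good} otherwise. By
stationarity, the number $F$ of bad links satisfies
\begin{equation}\label{eq:bad}
  \E[F]\le(\overline\epsilon+\varepsilon)\lambda|W| .
\end{equation}

\emph{Step 6: most powers are comparable.} We claim that on $\mathcal E$,
whatever the powers,
\begin{equation}\label{eq:claim}
  S_0\le Cb^2\bigl(F+\varepsilon\lambda|W|\bigr).
\end{equation}
Put $J=6L$. For a cell $D$, let $V(D)$ be the largest value of $P_j^\delta$
among the sources in $D$, or zero if there are none. A good link $i$ from a
cell $D$ to a cell $D'$ satisfies
\begin{equation}\label{eq:cells}
  V(D)\ge P_i^\delta\ge\e^{-J}V(D').
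\end{equation}
Let $V_B$ be a median of $V$ over the cells of a block $B$. The \emph{lower}
and \emph{upper halves} of $B$ consist of its cells with $V\le V_B$ and
$V\ge V_B$, respectively. Each has area at least $\sigma^2/2$.

Suppose first that $V_{B'}>\e^JV_B$ for two adjacent blocks. By
\eqref{eq:cells}, every link from the lower half of $B$ to the upper half of
$B'$ is bad. Then (i) gives $F\ge c\lambda\sigma^2$, while (ii) gives
$S_0\le3\lambda|W|=3b^2\lambda\sigma^2$. So \eqref{eq:claim} holds in this
case. We may now assume that $V_B\le\e^{2bJ}V_{B'}$ for all blocks $B$ and
$B'$.

Let $U_B^+$ and $U_B^-$ be the unions of the cells of $B$ with $V>\e^JV_B$ and
$V<\e^{-J}V_B$, respectively. By \eqref{eq:cells}, all links from the lower
half of $B$ to $U_B^+$, and all links from $U_B^-$ to the upper half of $B$,
are bad. Applying (i) and summing over the blocks gives
\[
  \lambda\sum_B\bigl(|U_B^+|+|U_B^-|\bigr)
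  \le C\bigl(F+\varepsilon\lambda|W|\bigr).
\]
Call a link in $W$ \emph{exceptional} if it is bad, or its source is in some
$U_B^+$, or its destination is in some $U_B^-$. By (ii), there are at most
$C(F+\varepsilon\lambda|W|)$ exceptional links.

Any other link $i$ in $W$, from a block $B$ to a block $B'$, satisfies
$\e^{-2J}V_{B'}\le P_i^\delta\le\e^JV_B$ by \eqref{eq:cells}. Two such links
therefore satisfy $P_i^\delta\le\e^{(2b+3)J}P_j^\delta$. A ladder has
$u_k\ge k\zeta>(2b+3)J$ for small $\tau$. By \eqref{eq:chain}, every ladder
contains an exceptional link, which proves \eqref{eq:claim}.

\emph{Step 7: conclusion.} The variable $S_0$ is at most the number of sources
in $W$. By the Cauchy--Schwarz inequality,
$\E[S_0\mathbf 1_{\mathcal E^c}]\le2\varepsilon\lambda|W|$. Combining this with
\eqref{eq:packing}, \eqref{eq:bad} and \eqref{eq:claim}, we obtain
\[
  \overline\epsilon+\varepsilon\ge c\,L^{-32}\e^{-L}.
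\]
Since $\varepsilon=\e^{-(1+\zeta/2)L}$, it follows that
$\overline\epsilon\ge\e^{-(1+2\zeta)L}$ for small $\tau$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
Choose $\eta\in(0,1)$ such that \eqref{eq:weak} still holds after every
$\theta_n$ is multiplied by $1+\eta$. In this proof, $A_{ij}$, $\theta_n$,
$\phi_n$, $\kappa_n$ and the heights refer to the enlarged thresholds. Link $i$
then succeeds if
\begin{equation}\label{eq:slack}
  \sum_{j\ne i}A_{ij}P_j<(1+\eta)P_i .
\end{equation}
Put $L_n=\ell_n/\tau$ and $\kappa=\sum_n\kappa_n$. Neither $\kappa L_1$ nor
$q\triangleq\max_nL_n\sum_{n'\le n}\kappa_{n'}<1$ depends on $\tau$.

Call a path $(i_0,\dots,i_k)$, $k\ge1$, \emph{steep} if
$u_k>\min_{1\le m\le k}L_{n(i_m)}$. Call a path \emph{flat} if none of its
contiguous subpaths, itself included, is steep. Equivalently,
\begin{equation}\label{eq:flat}
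  u_{m'}-u_l\le L_{n(i_m)}\qquad\text{whenever } l<m\le m' .
\end{equation}
A steep path is \emph{minimal} if it has no steep proper contiguous subpath. In
every minimal steep path, the scheduler silences the first link $i_m$, $m\ge1$,
that attains the minimum above. Every steep path contains a minimal one, so all
paths among the remaining links are flat.

\emph{Step 1: the measure of flat paths.} Let $\mu_k$ be the measure
$\prod_{m=1}^k\kappa_{n_m}\mathrm du_m$ on sequences of classes and heights,
restricted by \eqref{eq:flat}. We show that there are $C_1\ge1$ and $q_1<1$,
independent of $\tau$, such that
\begin{equation}\label{eq:mu}
  \mu_k(u_k\ge-jL_1)\le C_1^{\,j}q_1^k\qquad\text{for all integers } j,k\ge1 .
\end{equation}
Choose an integer $M$ with $q_0\triangleq q+2\kappa L_1/M<1$, and let
$\Delta=L_1/M$. Let $\underline u_m$ be $\min_{l\le m}u_l$ rounded down to a
multiple of $\Delta$, and let $\overline u_m$ be $\max_{l\ge m}u_l$ rounded up
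to such a multiple. Both sequences are nonincreasing.

If $u_k\ge-jL_1$, then \eqref{eq:flat} places all heights in
$[-(j+1)L_1,L_1]$. With $J=(j+2)M$, each of the two sequences, indexed by
$1\le m\le k$, has at most $\binom{k+J}{J}$ possible values. This number is at
most $t^{-J}(1-t)^{-k}$ for any $t\in(0,1)$.

Fix the two sequences. Then $u_m$ lies in an interval of length
$z_m=\overline u_m-\underline u_m$, and $z_m\le3L_1$ by \eqref{eq:flat}. For
all but at most $J$ indices we have $\underline u_m=\underline u_{m-1}$, and
then \eqref{eq:flat} requires $z_m\le L_{n_m}+2\Delta$. At such an index, the
possible pairs $(n_m,u_m)$ have measure at most
\[
  z_m\sum_{n:\,L_n+2\Delta\ge z_m}\kappa_n
  \le\max_n\,(L_n+2\Delta)\sum_{n'\le n}\kappa_{n'}\le q_0 .
\]
At any other index their measure is at most $3\kappa L_1$. The left side of
\eqref{eq:mu} is thus at most
\[
  t^{-2J}(1-t)^{-2k}\,q_0^k\,\max\{1,3\kappa L_1/q_0\}^J .
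\]
Choosing $t$ with $q_1\triangleq q_0(1-t)^{-2}<1$ proves \eqref{eq:mu}.

Let $\chi=1/\delta-1>0$. Splitting the range of $u_k$ at the points $-jL_1$ and
using \eqref{eq:mu}, we obtain
\begin{equation}\label{eq:sum}
  \sum_{k\ge1}\int\min\bigl\{1,\e^{\chi(u_k+L_1)}\bigr\}\,\mathrm d\mu_k
  \le\frac{q_1}{1-q_1}
  \Bigl(C_1+\sum_{j\ge1}C_1^{\,j+1}\e^{-\chi(j-1)L_1}\Bigr)\le C
\end{equation}
as soon as $\e^{\chi L_1}\ge2C_1$, which holds for small $\tau$.

\emph{Step 2: the silenced links.} A minimal steep path that silences a link of
class $n$ has $u_k>L_n$. If $k\ge2$, its first $k-1$ edges form a flat path and
its last edge is not steep, so $u_{k-1}\ge u_k-L_1\ge-L_1$. By
Lemma~\ref{lem:paths} and \eqref{eq:mu}, the mean number of such paths per unit
area is at most
\[
  C\tau\Bigl(1+\sum_{k\ge2}C_1q_1^{k-1}\Bigr)
  \kappa\int_{L_n}^\infty\e^{-u}\,\mathrm du\le C\tau^2\e^{-L_n}.
\]
Each path silences one link. By stationarity, a typical link of class $n$ is
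silenced with probability at most $C\tau\e^{-L_n}$.

\emph{Step 3: the powers.} To each remaining link $i$ we assign
\[
  P_i=1+\sum_{k\ge1}\ \sum_{(i,i_1,\dots,i_k)}A_{ii_1}\cdots A_{i_{k-1}i_k},
\]
where the inner sum is over the paths of remaining links. This is the usual
Neumann series for the minimal powers (see \cite{foschini,moustakas}),
restricted to walks without repetitions. Each term equals $\e^{u_k/\delta}$
with $u_k\le L_1$. By Lemma~\ref{lem:paths} and \eqref{eq:sum}, the mean of
$P_i$ is at most $1+C\sum_k\int\e^{\chi u_k}\mathrm d\mu_k<\infty$. Hence all
powers are almost surely finite.

Expand $\sum_{j\ne i}A_{ij}P_j$ as a sum over paths starting at $j$. The paths
that avoid $i$ contribute exactly $P_i-1$. Any other term splits at $i$ into a
cycle through $i$ and a possibly trivial path starting at $i$. The edge that
closes the cycle joins two remaining links, so it is not steep. Therefore
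\[
  \sum_{j\ne i}A_{ij}P_j\le P_i-1+O_iP_i,\qquad
  O_i\triangleq\sum_{\substack{(i,i_1,\dots,i_k)\text{ flat}\\ k\ge1}}
  \e^{u_k/\delta}A_{i_ki}\,\mathbf 1\{A_{i_ki}^\delta\le\e^{L_1}\}.
\]
By \eqref{eq:slack}, a remaining link succeeds whenever $O_i\le\eta$.

\emph{Step 4: the cycles.} For any positions $X_i$ and $X_j$, we have
\begin{equation}\label{eq:tail}
  \P(A_{ji}^\delta>x)\le\frac{C}{\sigma^2x},\qquad x>0,
\end{equation}
the probability being over $Z_j$, $h_{jj}$ and $h_{ji}$. Indeed, with
$z=(X_i-X_j)/\sigma$, the event is $\|Z_j-z\|<\varrho\|Z_j\|$, where
$\varrho^2=(\theta_{n(j)}h_{ji}/h_{jj})^\delta/(\sigma^2x)$. If
$\varrho\le1/2$, it implies that $\|Z_j-z\|\le2\varrho\|z\|$ and
$\|Z_j\|\ge2\|z\|/3$. Given the fading, its probability is then at most
$C\varrho^2\|z\|^2\e^{-c\|z\|^2}\le C\varrho^2$. The bound $C\varrho^2$ is
trivial for $\varrho>1/2$, and averaging over the fading gives \eqref{eq:tail}.

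Consider a path from $i$ to $j$ with final height $u$, and let
$x_0=\min\{\e^{-u},\e^{L_1}\}$. Its term in $O_i$, truncated at $1$, is at most
$(\e^u\min\{A_{ji}^\delta,x_0\})^{1/\delta}$. By the last statement of
Lemma~\ref{lem:paths}, we may apply \eqref{eq:tail} given the path. The
conditional mean of the truncated term is thus at most
\[
  \frac{C\e^{u/\delta}}{\sigma^2}\int_0^{x_0}x^{\chi-1}\,\mathrm dx
  \le\frac{C\e^{u}}{\sigma^2}\min\bigl\{1,\e^{\chi(u+L_1)}\bigr\}.
\]
The factor $\e^u$ cancels the factor $\e^{-u}$ of Lemma~\ref{lem:paths}. By
\eqref{eq:sum}, we get $\E_n[\min\{1,O_i\}]\le C/\sigma^2$, and so
$\P_n(O_i>\eta)\le CG^{-\delta}$. Adding the probability found in Step~2
completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{stamatiou}
K.~Stamatiou and M.~Haenggi, ``Random-access Poisson networks: Stability and
delay,'' \emph{IEEE Commun. Lett.}, vol.~14, no.~11, 2010.

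\bibitem{dester}
P.~S. Dester, P.~Cardieri, and J.~M.~C. Brito, ``On the stability of a
$N$-class Aloha network,'' arXiv:1711.07116, 2017.

\bibitem{weber}
S.~Weber, J.~G. Andrews, and N.~Jindal, ``The effect of fading, channel
inversion, and threshold scheduling on ad hoc networks,'' \emph{IEEE Trans.
Inf. Theory}, vol.~53, no.~11, 2007.

\bibitem{jindal}
N.~Jindal, S.~Weber, and J.~G. Andrews, ``Fractional power control for
decentralized wireless networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~7,
no.~12, 2008.

\bibitem{liu}
C.-H. Liu and J.~G. Andrews, ``Distributed SIR-aware scheduling in large-scale
wireless networks,'' arXiv:1107.1731, 2011.

\bibitem{bbs}
F.~Baccelli, B.~B{\l}aszczyszyn, and C.~Singh, ``Analysis of a proportionally
fair and locally adaptive spatial Aloha in Poisson networks,''
arXiv:1307.8410, 2013.

\bibitem{foschini}
G.~J. Foschini and Z.~Miljanic, ``A simple distributed autonomous power control
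algorithm and its convergence,'' \emph{IEEE Trans. Veh. Technol.}, vol.~42,
no.~4, 1993.

\bibitem{grandhi}
S.~A. Grandhi, J.~Zander, and R.~Yates, ``Constrained power control,''
\emph{Wireless Personal Commun.}, vol.~1, no.~4, 1995.

\bibitem{berggren}
F.~Berggren, R.~J\"antti, and S.-L. Kim, ``A generalized algorithm for
constrained power control with capability of temporary removal,'' \emph{IEEE
Trans. Veh. Technol.}, vol.~50, no.~6, 2001.

\bibitem{che}
Y.~L. Che, R.~Zhang, Y.~Gong, and L.~Duan, ``On spatial capacity of wireless ad
hoc networks with threshold based scheduling,'' arXiv:1409.2592, 2014.

\bibitem{zander}
J.~Zander, ``Performance of optimum transmitter power control in cellular radio
systems,'' \emph{IEEE Trans. Veh. Technol.}, vol.~41, no.~1, 1992.

\bibitem{kesselheim}
T.~Kesselheim, ``A constant-factor approximation for wireless capacity
maximization with power control in the SINR model,'' in \emph{Proc. ACM-SIAM
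SODA}, 2011.

\bibitem{moustakas}
A.~L. Moustakas, P.~Mertikopoulos, and N.~Bambos, ``Power optimization in
random wireless networks,'' arXiv:1202.6348, 2012.

\bibitem{aldous}
D.~J. Aldous and A.~Bandyopadhyay, ``A survey of max-type recursive
distributional equations,'' \emph{Ann. Appl. Probab.}, vol.~15, no.~2, 2005.

\bibitem{last}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge
University Press, 2017.

\bibitem{hasan}
A.~Hasan and J.~G. Andrews, ``The guard zone in wireless ad hoc networks,''
\emph{IEEE Trans. Wireless Commun.}, vol.~6, no.~3, 2007.

\bibitem{yang}
X.~Yang and G.~de~Veciana, ``Inducing multiscale clustering using multistage
MAC contention in CDMA ad hoc networks,'' \emph{IEEE/ACM Trans. Netw.},
vol.~15, no.~6, 2007.

\end{thebibliography}

\end{document}
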